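# The Simplex Method is Strongly Polynomial for the Markov Decision Problem when Only the Random Actions Have a Fixed Discount Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ye (2011) showed that the simplex method with Dantzig's rule is strongly polynomial for Markov decision problems (MDPs) with a fixed discount rate. We prove that the rate has to be fixed only on the actions whose outcome is random. If those actions have rates at most $\gamma$, and the deterministic actions have arbitrary rates below one, then the method makes $O\big(\frac{m^3n^2}{1-\gamma}\log^2\frac{m}{1-\gamma}\big)$ pivots, where $m$ and $n$ are the numbers of states and actions. The same theorem gives strong polynomiality for an arbitrary common rate $\gamma$ when each action misses its likeliest successor with probability $O(1-\gamma)$. For deterministic MDPs with action-dependent rates, it lowers the bound $O(m^5n^3\log^2m)$ of Post and Ye (2015) to $O(m^3n^2\log^2m)$. When these rates are close to one, we lower the bound $O(m^4n^3\log^2m)$ of Hansen, Kaplan and Zwick (2014) to $O(m^2n^2\log^2m)$.

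*Key words:* simplex method, Dantzig's rule, Markov decision problem, strongly polynomial time

*MSC subject classification:* Primary 90C40, 90C05; Secondary 68Q25

## 1. Introduction

An MDP has $m\ge2$ states and $n$ actions. The actions are partitioned into nonempty sets $\mathcal A_1,\dots,\mathcal A_m$, where $\mathcal A_i$ holds those available in state $i$. Action $j$ costs $c_j$, moves the process to state $u$ with probability $p_j(u)$, and multiplies all later costs by a discount rate $\gamma_j\in[0,1)$. In the usual discounted model all the rates are equal. Different rates arise, for example, when actions have different durations.

A policy $\pi$ selects an action $\pi_i\in\mathcal A_i$ in every state. Its value vector $\mathbf v^\pi$ lists the expected discounted costs from the $m$ states. An optimal policy minimizes all of them at once, and it can be found from the linear program

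$$
\text{minimize }\ \mathbf c^T\mathbf x\qquad\text{subject to }\ A\mathbf x=\mathbf e,\quad \mathbf x\ge\mathbf 0. \tag{1}
$$

Here $\mathbf e$ is the all-ones vector, $\mathbf e_i$ is the $i$th unit vector, and the column of $A$ for $j\in\mathcal A_i$ is $\mathbf e_i-\gamma_j\mathbf p_j$. We study the simplex method on (1) with Dantzig's rule [1], which enters an action of most negative reduced cost. The initial policy and the breaking of ties are arbitrary.

Write

$$
\delta_j=1-\gamma_j,\qquad \delta=\min_j\delta_j,\qquad \varepsilon_j=1-\max_u p_j(u).
$$

Action $j$ is *deterministic* if $\varepsilon_j=0$ and *random* otherwise. Our hypothesis has two parameters, $H\ge1$ and $K\ge0$.

> **Condition $(H,K)$.** Every action $j$ satisfies $\delta_j\ge 1/H$ or $\varepsilon_j\le K\delta$.

We call an action *damped* if $\delta_j\ge1/H$. A fixed discount rate is the case in which every action is damped. The condition also holds with fixed parameters in two situations where the horizon $1/\delta$ is unbounded:

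- Chance events take at least a fixed time, while deterministic moves may be arbitrarily short. Then $K=0$.
- Time is discretized with step $h$, costs are discounted at a continuous rate $\alpha$, and the motion is deterministic apart from jumps of intensity at most $\nu$. Then $K$ stays near $\nu/\alpha$ as $h\to0$.

We prove that the simplex method is strongly polynomial whenever $H$ and $K$ are fixed, or are bounded by a polynomial in $n$.

## 2. Literature and Complexity

For a common rate $\gamma$, Ye [16, Theorem 4.2] bounded the number of Dantzig pivots by $O\big(\frac{mn}{1-\gamma}\log\frac m{1-\gamma}\big)$. He obtained the same bound for Howard's policy iteration [8]. Hansen, Miltersen and Zwick [7] saved a factor $m$ for Howard's method, and Scherrer [15] removed $m$ from the logarithm for both methods. Kitahara and Mizuno [9] carried Ye's argument over to general linear programs. Graur, Sidford and Tu [5] give faster exact algorithms that are not simplex methods. For MDPs, all these bounds grow without limit as the rate approaches one.

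Post and Ye [12] removed the dependence on the rates when *every* action is deterministic. Hansen, Kaplan and Zwick [6] saved a factor $m$ in their bounds when the rates are equal or all close to one. Scherrer [15, Theorem 6] extended the argument for a common rate to MDPs whose transient states are left quickly and whose recurrent states are visited often. His parameters concern the undiscounted chains, and Condition $(H,K)$ does not bound them. On unrestricted stochastic MDPs, Dantzig's rule can take exponentially many pivots [2, 3].

The table compares pivot bounds, up to constant factors. In the second row, $\kappa=1+\max_j\varepsilon_j/(1-\gamma)$.

| Class of MDPs | Best earlier bound known to us | This paper |
|---|---|---|
| Random actions damped, other rates arbitrary | grows with $1/\delta$ | $Hm^3n^2\log^2(mH)$ |
| Common rate $\gamma$ | $\frac{mn}{1-\gamma}\log\frac2{1-\gamma}$ [15] | the smaller of that and $\kappa^2m^3n^2\log^2(\kappa m)$ |
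| Deterministic, arbitrary rates | $m^5n^3\log^2m$ [12] | $m^3n^2\log^2m$ |
| Deterministic, rates close to one | $m^4n^3\log^2m$ [6] | $m^2n^2\log^2m$ |
| Deterministic, common rate | $m^2n^2\log^2m$ [6] | the same |

Thus we obtain Ye's conclusion, for the same algorithm, under a weaker hypothesis. When all actions have a fixed rate, we recover the order of Scherrer's bound and do not improve it.

The proof borrows several ideas. Counting progress by the actions that can never return is due to Ye [16]. Post and Ye [12] separated the pivots that create cycles from the others, grouped cycles by their discounting, and used the reduced costs of a later policy in place of optimal dual slacks.

The main new step is the bound on cycle-creating pivots in Lemmas 4.2–4.4. One elimination argument serves all levels of discounting, so the number of levels is added to the count and does not multiply it. The argument also tolerates random actions outside the cycles and weak noise on them. Its two ingredients resemble arc fixing in cycle canceling [4] and the trade-off between residual and slope in Radzik's analysis of Newton's method [14].

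## 3. Preliminaries and Formulations

### 3.1 MDP Properties

For a policy $\pi$, let $Q_\pi$ be the matrix whose $i$th row is $\gamma_{\pi_i}\mathbf p_{\pi_i}^T$, and put

$$
N^\pi=(I-Q_\pi)^{-1}=I+Q_\pi+Q_\pi^2+\cdots .
$$

Then $\mathbf v^\pi=N^\pi\mathbf c_\pi$. Every policy is a feasible basis of (1), with basic solution $(N^\pi)^T\mathbf e\ge\mathbf e$. Conversely, only actions in $\mathcal A_i$ have a positive coefficient in row $i$, so every feasible basis is a policy.

It is convenient to let action $j$ kill the process with probability $\delta_j$. Then $N^\pi(i,u)$ is the expected number of visits to $u$ when starting from $i$. The process is killed exactly once, so

$$
\sum_uN^\pi(i,u)\,\delta_{\pi_u}=1,\qquad\text{and hence}\qquad \sum_uN^\pi(i,u)\le\frac1\delta. \tag{2}
$$

The next definition describes the sets in which the process may stay for a long time.

**Definition 3.1.** Let $\beta,\tau\ge1$. A *$(\beta,\tau)$-trap system* assigns to each policy $\pi$ a family of disjoint nonempty sets of states, called its *traps*, and to each trap a *lifetime* $\Lambda>0$. States outside the traps are *free*. We require the following.

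- **(T1)** If $C$ is a trap of $\pi$ and the policy $\sigma$ agrees with $\pi$ on $C$, then $C$ is a trap of $\sigma$.
- **(T2)** For every state $i$, $\ \sum_{u\text{ free}}N^\pi(i,u)\le\tau$.
- **(T3)** If $i$ lies in a trap $C$ of $\pi$ with lifetime $\Lambda$, then
$$
\min_{u\in C}N^\pi(i,u)\ge\frac{\Lambda}{\beta|C|},\qquad \sum_uN^\pi(i,u)\le\Lambda,\qquad \sum_{u\text{ free}}N^\pi(i,u)\le\tau\delta\Lambda .
$$
- **(T4)** The lifetimes of all traps of all policies lie in a union of at most $n$ intervals of the form $[z,\beta mz]$.

If every action is damped, then by (2) we may take no traps at all and $\tau=H$.

**Lemma 3.1.** *Under Condition $(H,K)$ there is a trap system with $\beta=2(1+K)$ and $\tau=2m(H+K)$.*

*Proof.* Fix a likeliest successor of each action $j$ and call it the *main successor*. The process survives and moves there with probability $q_j=\gamma_j(1-\varepsilon_j)$.

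Given $\pi$, draw an arc from each state with an undamped action to the main successor of that action. The cycles of this graph, including loops, are disjoint. Declare a cycle $C$ to be a trap if $\prod_{u\in C}q_{\pi_u}>1/2$, and set

$$
\lambda=1-\prod_{u\in C}q_{\pi_u},\qquad \Lambda=\frac{(1+K)|C|}{\lambda}.
$$

Property (T1) is immediate.

Call a step a *restart* if the process survives it and either the action is damped or the next state is not the main successor. For a damped action this has probability $\gamma_j\le(H-1)\delta_j$. For an undamped action it has probability at most $K\delta\le K\delta_j$. By (2), the restarts cut the trajectory into at most $H+K$ pieces in expectation.

Within one piece, a state can be visited twice only if it lies on a cycle of the graph. If that cycle is not a trap, each tour of it is completed with probability at most $1/2$. So each piece visits each free state at most twice in expectation, which proves (T2).

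Now start in a trap $C$. Up to the first restart the process stays in $C$, and the expected number of visits to each state of $C$ lies between $1/(2\lambda)$ and $1/\lambda$. This gives the first inequality of (T3). It also shows that a restart occurs with probability at most $K\delta|C|/\lambda\le\delta\Lambda$. After a restart, the expected number of visits is at most $1/\delta$ in total and at most $\tau$ at free states. The row sum of $N^\pi$ is therefore at most $|C|/\lambda+K|C|/\lambda=\Lambda$, and its free part is at most $\tau\delta\Lambda$.

Finally, let $\eta=\max_{u\in C}(1-q_{\pi_u})$. Then $\eta\le\lambda\le|C|\eta$, so $(1+K)/\eta\le\Lambda\le(1+K)m/\eta$. Since $\eta$ takes at most $n$ values, (T4) holds. □

### 3.2 The Simplex Method

Let $\pi^0,\pi^1,\dots$ be the policies visited, with values $\mathbf v^t$ and matrices $N^t$. The reduced cost of $j\in\mathcal A_i$ at time $t$ is

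$$
\bar c^{\,t}_j=c_j+\gamma_j\mathbf p_j^T\mathbf v^t-v^t_i .
$$

It is zero for $j\in\pi^t$. Put $\Delta_t=-\min_j\bar c^{\,t}_j$. If $\Delta_t=0$, then $\pi^t$ is optimal. Otherwise *pivot $t$* installs an action of reduced cost $-\Delta_t$ in its state $i_t$, producing $\pi^{t+1}$.

**Lemma 3.2.**

1. *For every policy $\sigma$, $\ \mathbf v^\sigma-\mathbf v^t=N^\sigma\bar{\mathbf c}^{\,t}_\sigma$.*
2. *For every state $i$, $\ v^t_i-v^{t+1}_i=\Delta_tN^{t+1}(i,i_t)$. So values never increase, and the value of $i_t$ falls by at least $\Delta_t$.*
3. *If $s\ge t$ and $j\in\pi^s$, then $\bar c^{\,t}_j\le\|\mathbf v^t-\mathbf v^s\|_\infty\le\Delta_t/\delta$.*

*Proof.* For part 1, multiply $\bar{\mathbf c}^{\,t}_\sigma=\mathbf c_\sigma-(I-Q_\sigma)\mathbf v^t$ by $N^\sigma$. Part 2 is the case $\sigma=\pi^{t+1}$. For part 3, let $j\in\mathcal A_i$. Since $\bar c^{\,s}_j=0$,

$$
\bar c^{\,t}_j=\gamma_j\mathbf p_j^T(\mathbf v^t-\mathbf v^s)-(v^t_i-v^s_i)\le\|\mathbf v^t-\mathbf v^s\|_\infty .
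$$

The remaining inequality follows from part 1 and (2). □

By part 2 no policy is repeated, so the run is finite.

## 4. Strong Polynomiality

Fix a $(\beta,\tau)$-trap system. Pivot $t$ is *closing* if $i_t$ lies in a trap of $\pi^{t+1}$, and *opening* if $i_t$ lies in a trap of $\pi^t$. It may be both. A *phase* is a maximal sequence of consecutive pivots that are neither. By (T1), all policies of a phase have the same traps and use the same actions on them.

We divide any sequence of consecutive pivots into *epochs*. The first epoch starts with the first pivot. If an epoch starts with pivot $t$, the next one starts with the first later pivot $s$ for which $\Delta_s\le\Delta_t/2$. Every pivot $s$ of the epoch that starts at $t$ therefore has $\Delta_s>\Delta_t/2$. The sequence $\Delta_t$ need not be monotone.

**Lemma 4.1.** *A phase has at most $2mn\tau(2\log_2\tau+1)$ pivots.*

*Proof.* Let the phase lead from $\pi^a$ to $\pi^b$, and divide it into epochs. The actions on traps have reduced cost zero throughout. So Lemma 3.2(1) and (T2) give

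$$
\mathbf v^t-\mathbf v^s\le\tau\Delta_t\,\mathbf e\qquad(a\le t\le s\le b). \tag{3}
$$

Each pivot of the epoch that starts at $t$ lowers the sum of the values by more than $\Delta_t/2$. By (3), an epoch has at most $2m\tau$ pivots.

Let $t<s$ be pivots of the phase with $\Delta_s<\Delta_t/\tau^2$. Entry $i_t$ of $\mathbf v^t-\mathbf v^s=N^t\bar{\mathbf c}^{\,s}_{\pi^t}$ is at least $\Delta_t$, and only free states contribute to it. By (T2), some $j\in\pi^t$ has

$$
\bar c^{\,s}_j\ge\Delta_t/\tau>\tau\Delta_s .
$$

By (3) and Lemma 3.2(3), this action belongs to none of $\pi^s,\dots,\pi^b$.

Thus every $\lfloor2\log_2\tau\rfloor+1$ epochs that are followed by another epoch remove a new action for the rest of the phase. This happens fewer than $n$ times. So there are at most $n(2\log_2\tau+1)$ epochs. □

With no traps, the whole run is one phase and Lemma 4.1 has the order of Scherrer's bound. In general it remains to count the closing pivots. For the rest of this section, epochs are those of the *whole run*.

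**Lemma 4.2.** *If $s\ge t$ and $\pi^s$ uses action $j$ on a trap, then $\bar c^{\,t}_j\le\beta m\Delta_t$.*

*Proof.* Let $j\in\mathcal A_i$, and let $\Lambda$ be the lifetime of the trap. All reduced costs at time $t$ are at least $-\Delta_t$, so

$$
0\ge v^s_i-v^t_i=\sum_uN^s(i,u)\,\bar c^{\,t}_{\pi^s_u}\ge N^s(i,i)\,\bar c^{\,t}_j-\Lambda\Delta_t .
$$

Now use $N^s(i,i)\ge\Lambda/(\beta m)$. □

This bound does not involve the lifetime. An action that violates it is excluded from all future traps.

For a closing pivot $s$, let $C_s$ be the trap of $\pi^{s+1}$ that contains $i_s$, and let $\Lambda_s$ be its lifetime. Let $S_i$ be the set of closing pivots $s$ with $i\in C_s$. For $s\in S_i$, Lemma 3.2 and (T3) give

$$
v^s_i-v^{s+1}_i\ge\frac{\Lambda_s\Delta_s}{\beta|C_s|}, \tag{4}
$$

$$
v^t_i-v^{s+1}_i\le\Lambda_s\Delta_t\qquad\text{for all }t\le s. \tag{5}
$$

Put $B=(\beta m)^2(\beta m+\tau)$ and $L=\lceil\log_2B\rceil+2$.

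**Lemma 4.3.** *For every state $i$, at most $(2n+1)L$ epochs meet $S_i$.*

*Proof.* Call an index $t$ *final* if $\pi^t$ is the last policy of the run to use some action, or the last to use some action on a trap. There are at most $2n$ final indices.

Let $r<s$ belong to $S_i$, and let $t>s$ be a pivot. We claim that

$$
\text{if no index in }[r+1,\,t-1]\text{ is final, then }\ \Delta_s\le B\Delta_t. \tag{6}
$$

Applying (4) to $r$ and (5) to $s$ gives

$$
\frac{\Lambda_r\Delta_r}{\beta m}\le v^r_i-v^{s+1}_i\le\Lambda_s\Delta_r .
$$

Hence $\Lambda_s\ge\Lambda_r/(\beta m)$. Applying (4) to $s$ now yields

$$
v^{r+1}_i-v^t_i\ \ge\ v^s_i-v^{s+1}_i\ \ge\ \frac{\Lambda_r\Delta_s}{(\beta m)^2}. \tag{7}
$$

Assume the premise of (6). Every action of $\pi^{r+1}$ is used again at time $t$ or later. By Lemma 3.2(3), its reduced cost at time $t$ is at most $\Delta_t/\delta$. Every action that $\pi^{r+1}$ uses on a trap is used on a trap at time $t$ or later. By Lemma 4.2, its reduced cost at time $t$ is at most $\beta m\Delta_t$. Summing separately over trap states and free states, we obtain from (T3)

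$$
v^{r+1}_i-v^t_i=\sum_uN^{r+1}(i,u)\,\bar c^{\,t}_{\pi^{r+1}_u}\le\Lambda_r\,\beta m\Delta_t+\tau\delta\Lambda_r\,\frac{\Delta_t}{\delta}=\Lambda_r(\beta m+\tau)\Delta_t .
$$

Together with (7), this proves (6).

Number the epochs that meet $S_i$ consecutively. Choose $r\in S_i$ in the first and $s\in S_i$ in the second, and let $t$ be the pivot that starts epoch number $L+1$. Then $\Delta_t<2^{-(L-2)}\Delta_s\le\Delta_s/B$. By (6), the interval $[r+1,t-1]$ contains a final index.

Repeat this argument from epoch $L+1$, then from epoch $2L+1$, and so on. The resulting intervals are disjoint. More than $(2n+1)L$ epochs would therefore give $2n+1$ final indices. □

**Lemma 4.4.** *The number of closing pivots is at most*

$$
4\beta m\Big[(2n+1)L+n\big(\log_2(\beta m)+2\big)\Big]=O\big(\beta mn\log(\beta\tau m)\big).
$$

*Proof.* Give a closing pivot $s$ the weight $1/|C_s|$. It belongs to exactly $|C_s|$ of the sets $S_i$. So the number of closing pivots equals the sum of the total weights of $S_1,\dots,S_m$.

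Fix $i$. Define the *level* of $s\in S_i$ as $\lfloor\log_2\Lambda_s\rfloor$. By (T4) there are at most $n(\log_2(\beta m)+2)$ levels. Let $s^+$ be the last pivot in $S_i$ that has the same level as $s$. Partition $S_i$ into groups of two kinds:

- for each epoch, the pivots $s$ of that epoch for which $s^+$ lies in a later epoch;
- for each level, the pivots $s$ of that level that lie in the same epoch as $s^+$.

By Lemma 4.3, the number of nonempty groups is at most the expression in square brackets. It suffices to show that each group has weight at most $4\beta$.

A group $G$ lies within one epoch. Let that epoch start at $t$, let $r$ be the last pivot of $G$, and put $W=v^t_i-v^{r+1}_i$. By (4), $W>0$. For both kinds of group, every $s\in G$ satisfies $s^+\ge r$. Therefore (5) gives

$$
W\le v^t_i-v^{s^++1}_i\le\Lambda_{s^+}\Delta_t\le4\Lambda_s\Delta_s,
$$

because $\Lambda_{s^+}<2\Lambda_s$ and $\Delta_t<2\Delta_s$. By (4),

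$$
\sum_{s\in G}\frac1{|C_s|}\le\sum_{s\in G}\frac{\beta\,(v^s_i-v^{s+1}_i)}{\Lambda_s\Delta_s}\le\frac{4\beta}{W}\sum_{s\in G}(v^s_i-v^{s+1}_i)\le4\beta. \qquad\square
$$

**Theorem 4.1.** *If an MDP has a $(\beta,\tau)$-trap system, then Dantzig's rule makes $O\big(\beta\tau m^2n^2\log^2(\beta\tau m)\big)$ pivots.*

*Proof.* Let $X$ be the number of closing pivots. By (T1), pivot $t$ does not affect the traps that avoid $i_t$. So the number of traps gains one at a closing pivot and loses one at an opening pivot. It starts at no more than $m$, so there are at most $X+m$ opening pivots.

The run thus consists of at most $2X+m$ closing or opening pivots and at most $2X+m+1$ phases. Apply Lemmas 4.1 and 4.4. □

Combining Theorem 4.1 with Lemma 3.1 gives the main result.

**Theorem 4.2.** *Under Condition $(H,K)$, the simplex method with Dantzig's rule reaches an optimal policy from any initial policy in*

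$$
O\Big((1+K)(H+K)\,m^3n^2\log^2\big(m(H+K)\big)\Big)
$$

*pivots. In particular, it is strongly polynomial when $H$ and $K$ are fixed.*

A pivot takes $O(mn)$ arithmetic operations to update the basis inverse and the reduced costs. For rational data, all the numbers maintained have polynomial length by Cramer's rule.

**Corollary 4.1.**

1. *If every random action has rate at most $\gamma$, the method makes $O\big(\frac{m^3n^2}{1-\gamma}\log^2\frac m{1-\gamma}\big)$ pivots, whatever the rates of the deterministic actions.*
2. *If all actions have the same rate $\gamma$, it makes $O(\kappa^2m^3n^2\log^2(\kappa m))$ pivots, where $\kappa=1+\max_j\varepsilon_j/(1-\gamma)$.*
3. *On a deterministic MDP with arbitrary rates, it makes $O(m^3n^2\log^2m)$ pivots.*

*Proof.* Take $(H,K)$ equal to $(1/(1-\gamma),0)$, $(1,\kappa-1)$ and $(1,0)$, respectively. □

## 5. Extensions and Remarks

A factor $m$ can be saved when the undamped actions are deterministic and have rates close to one. We adapt an idea of Hansen, Kaplan and Zwick [6]: either a pivot makes large progress, or many actions have reduced costs at the current scale.

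**Theorem 5.1.** *Suppose that every action is either damped, or deterministic with $\delta_j\le1/(16mH)$. Then Dantzig's rule makes $O(Hm^2n^2\log^2(mH))$ pivots.*

*Proof.* Use the traps of Lemma 3.1 with $K=0$. Every cycle of undamped actions is now a trap. As in the proof of Theorem 4.1, there are $O(mn\log(mH))$ phases and pivots outside phases. It suffices to show that a phase has $O(mnH\log(mH))$ pivots.

Let the phase end at $\pi^b$, and let $t$ be one of its pivots. Put

$$
\mathbf d=\mathbf v^t-\mathbf v^b\ge\mathbf 0,\qquad E=\|\mathbf d\|_\infty>0,\qquad \theta=\frac E{2H}.
$$

Traps cannot be left, so $\mathbf d$ vanishes on them. For $j\in\mathcal A_i$ we have

$$
d_i-\gamma_j\mathbf p_j^T\mathbf d=
\begin{cases}\bar c^{\,b}_j&\text{if }j\in\pi^t,\\ -\bar c^{\,t}_j\le\Delta_t&\text{if }j\in\pi^b.\end{cases} \tag{8}
$$

Call a state $i$ *high* if $d_i>E-\theta$. If $i$ is high and $j$ is damped, the left side of (8) exceeds $\theta$. Call $j\in\pi^t$ *heavy* if $|\bar c^{\,b}_j|\ge\theta/(8m)$, and let $k$ be the number of heavy actions.

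Suppose that the action of $\pi^t$ at a high state $i$ is not heavy. Then it is undamped, and by (8) its successor $u$ satisfies $|d_i-d_u|\le\theta/(4m)$. Let $U$ be the union of the closed intervals between all such pairs $d_i,d_u$, the entries of $\mathbf d$ at high states, and the point $E-\theta$. The total length of $U$ is at most $\theta/4$.

Following actions that are not heavy cannot close a cycle among the high states, since that cycle would be a trap. Such a walk therefore reaches a heavy action or a state that is not high. Hence $U$ has at most $k+1$ components. It contains both $E-\theta$ and $E$. So $k\ge1$, and $[E-\theta,E]$ contains an open interval $J$ of length at least $3\theta/(4k)$ that contains no entry of $\mathbf d$.

Follow $\pi^b$ from a state with $d_i=E$. Undamped actions cannot close a cycle above $J$. So the walk either meets a damped action above $J$ or crosses $J$ in one deterministic step. In both cases (8) gives

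$$
\Delta_t\ge\frac{3\theta}{4k}=\frac{3E}{8Hk}.
$$

For an integer $l$, let $k_l$ be the number of actions with $2^l/(32mH)\le|\bar c^{\,b}_j|\le2^l$. If $2^{l-1}<E\le2^l$, then $k\le k_l$ by (8), and $\mathbf e^T\mathbf d\le m2^l$. Each pivot lowers $\mathbf e^T\mathbf d$ by at least $\Delta_t$. So at most $6mHk_l$ pivots of the phase have $E$ in this range. Finally, $\sum_lk_l\le n(\log_2(32mH)+1)$. □

With $H=1$ this gives the fourth row of the table. It also gives the fifth, because a common rate below $1-1/(16m)$ is covered by Lemma 4.1 with no traps and $\tau=16m$.

Traps need not be cycles. This allows some strongly random actions to be undamped as well.

**Theorem 5.2.** *Let $0<q\le1$. Suppose that under every policy, whenever a state $u\ne i$ can be reached from $i$ by undamped actions, the undiscounted chain started at $i$ visits $u$ before returning to $i$ with probability at least $q$. Then Dantzig's rule makes $O(Hq^{-2}m^3n^2\log^2(mH/q))$ pivots.*

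*Proof.* Fix $\pi$ and write $N=N^\pi$. Run the undiscounted chain, and mark each step independently with the killing probability of its action. Then $N(i,i)=1/f_i$, where $f_i$ is the probability that an excursion from $i$ contains a mark. Call $i$ *deep* if $f_i<q/(4H)$.

Let $i$ be deep, and let $C$ be the set of states reachable from it. No state of $C$ uses a damped action, since a nearest such state would give $f_i\ge q/H$. Let $u\in C\setminus\{i\}$. From $u$, a mark occurs before reaching $i$ with probability at most $f_i/q<1/4$. In particular, $C$ is a closed communicating class. From $i$, at most $1/q$ excursions are begun in expectation before $u$ is reached. So a mark occurs before reaching $u$ with probability at most $f_i/q<1/4$ as well. It follows that

$$
N(u,u)/2\le N(w,u)\le N(u,u)\qquad(u,w\in C).
$$

An excursion from $u$ visits $w$ at most $1/q$ times in expectation, so $N(u,w)\le N(u,u)/q$. With $M=\max_{u\in C}N(u,u)$, these inequalities place all entries of $N$ on $C\times C$ in $[qM/4,\,M]$.

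Take as traps the closed communicating classes that contain a deep state, with $\Lambda=|C|M$. Then (T1) and (T3) hold with $\beta=4/q$. A free state $u$ is not deep, so $N(w,u)\le N(u,u)\le4H/q$ for every $w$. Thus (T2) holds with $\tau=4mH/q$. If $\eta=\max_{u\in C}\delta_{\pi_u}$, then (2) gives $1/\eta\le\Lambda\le\beta m/\eta$, which is (T4). Apply Theorem 4.1. □

For example, suppose that only $r$ states have undamped random actions, and that the positive transition probabilities of these actions are at least $p$. Following a simple path shows that $q=p^r$ is admissible. So the method stays strongly polynomial if $O(\log m)$ states toss fair coins with arbitrary discount rates.

Condition $(H,K)$ compares $\varepsilon_j$ with the smallest killing probability $\delta$. Comparing it with the action's own $\delta_j$ would not suffice. The following example combines a counter in the style of Melekopoglou and Condon [11] with the scaling of reduced costs by loops, as in [2, 3].

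**Proposition 5.1.** *For every $r\ge1$ there is an MDP with $2r+2$ states, at most two actions per state, and $\varepsilon_j\le2\delta_j$ for all $j$, on which Dantzig's rule makes $2^r-1$ pivots.*

*Proof.* The states are $a_l$ and $b_l$ for $0\le l\le r$. States $a_0$ and $b_0$ have loops of rate $1/2$, with costs $1$ and $0$ respectively. All other costs are zero.

For $l\ge1$, the only action of $b_l$ has rate $1/2$ and moves to $a_{l-1}$ or $b_{l-1}$ with equal probability. State $a_l$ has one action for each $u\in\{a_{l-1},b_{l-1}\}$, given by

$$
\gamma_j\mathbf p_j=(1-w_l)\,\mathbf e_{a_l}+\tfrac12w_l\,\mathbf e_u,\qquad w_l=8^{\,l-r}.
$$

This action has $\delta_j=w_l/2$ and $\varepsilon_j\le w_l$. When it is used, $v_{a_l}=v_u/2$.

Put $D_l=v_{a_l}-v_{b_l}$. Then $D_0=2$ and $D_l=\pm D_{l-1}/4$, with the plus sign when $a_l$ selects $a_{l-1}$. The unused action of $a_l$ has reduced cost $-2w_lD_l$, whose absolute value increases with $l$. So Dantzig's rule switches the state $a_l$ of largest index with $D_l>0$. This reverses the signs of $D_l,\dots,D_r$.

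Read the indicators of $D_1>0,\dots,D_r>0$ as a binary number, with $D_1$ giving the leading digit. Each pivot subtracts one from this number. If every $a_l$ initially selects $a_{l-1}$, the number starts at $2^r-1$. □

Under a fixed discount rate, Ye's analysis applies to Howard's method as well as to the simplex method. Under Condition $(H,K)$ the two methods differ, because Howard's method is already exponential on deterministic MDPs [17]. Theorem 4.2 also has no analogue for two-player games, where Dantzig's rule is exponential even with deterministic transitions [10, 13].

Two questions remain open. Does the bound $O(m^2n^2\log^2m)$ hold for deterministic MDPs with all choices of rates? Does the simplex method stay polynomial when a fixed number of actions, with arbitrary transition probabilities, violate Condition $(H,K)$?
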